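\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{oss}[thm]{Remark}

\begin{document}

\title{\bf A short convergence proof for a restart procedure in combinatorial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for the restart procedure of Palmigiani and Sebastiani. The procedure estimates a restart time from independent executions of a stochastic algorithm, and uses the estimate to decide whether it needs more executions or longer ones. The theorem says that the estimate converges almost surely to the minimizer of an upper bound on the expected optimization time. We apply the strong law of large numbers once, and then argue on a single realization. The estimates are bounded, so the executions are lengthened only finitely often, and the theorem follows. The proof also shows that one of the original hypotheses, that the underlying algorithm eventually finds the optimum, is not needed.
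\end{abstract}

\section{Introduction}

In a combinatorial optimization problem, a function $f$ has to be minimized over a finite set. When the set is too large for exact methods, one often turns to a stochastic \emph{meta-heuristic} algorithm (MHA). An execution of an MHA may stay for a long time near a suboptimal point. The \emph{restart} counters this by beginning a new, independent execution every $T$ steps, and the question is how to choose the \emph{restart time} $T$.

Let $p(t)$ be the \emph{failure probability}, i.e.\ the probability that an execution visits no minimizer of $f$ in its first $t$ steps. In \cite{LSZ}, it is shown that a fixed restart time is optimal when $p$ is known, and a universal schedule is given which loses only a logarithmic factor when it is not. Further strategies for unknown $p$ are studied in \cite{Scaman}. In \cite{vMW}, the moments of the time $T_R$ that the restarted algorithm needs to succeed are analyzed as functions of $T$. In \cite{PS}, which follows \cite{CS} in aiming at a small $\mathbb{E}[T_R]$, the criterion is the bound
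\begin{equation}\label{bound}
\mathbb{E}[T_R]\le\sum_{n=0}^{\infty}p(T)^{\lfloor n/T\rfloor}
\le\frac{1}{(1-p(T)^{1/T})\,p(T)}=:g(T).
\end{equation}
The target is the minimizer $t_m$ of $g$. As neither $p$ nor the minimum of $f$ is available, Palmigiani and Sebastiani \cite{PS} introduce a restart procedure (RP) which computes estimates $\hat\sigma_k$ of $t_m$ from $r_k$ executions of length $T_k$. Their main result \cite[Theorem III.5]{PS} is that, almost surely, $\hat\sigma_k\to t_m$ and the estimated failure probabilities converge to $p$ on an interval reaching beyond $t_m$.

Their proof has four stages. An argument by contradiction, based on the hypothesis $p(t)\to0$, gives $r_k\to\infty$. A law of large numbers is then derived on the events $\{\sup_kT_k\ge t\}$. A second argument by contradiction, with an $\varepsilon$-estimate and two cases, bounds $\sup_kT_k$ from below. Finally, these facts are combined. This is the only proof we have seen. A convergence result for the RP is also stated in the abstract of the later article \cite{SP}, whose full text was not available to us.

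Here we start instead from an \emph{upper} bound, and the proof becomes direct. With many executions, $\hat\sigma_k$ equals $\min(t_m,T_k)$. With few, it cannot exceed the time of their last improvement. So $\hat\sigma_k$ is bounded, and the update rule of the RP gives all the conclusions at once. The hypothesis $p(t)\to0$ plays no role. Three ingredients are taken from \cite{PS}: the description of the RP by an infinite matrix, the transfer of strict inequalities from $g$ to its estimate by the law of large numbers, and the idea that finitely many executions eventually stop changing. No result of \cite{PS} is used.

\section{The procedure}

\noindent We recall the RP of \cite{PS}, with the same notation. For $i,t\ge1$, let $Y_i(t)$ be the least value of $f$ seen by the $i$-th execution (replication) of the MHA in its first $t$ steps. The rows of the infinite matrix $\mathbf{Y}=(Y_i(t))$ are independent and identically distributed. Each row is non-increasing and takes finitely many values, so it is eventually constant. With $f_m:=\min f$, we have $p(t)=\mathbb{P}(Y_1(t)>f_m)$.

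For $t\ge1$ and $x\in[0,1]$, put
$$
\varphi_t(x):=\left[(1-x^{1/t})\,x\right]^{-1},
$$
where $0^{-1}=+\infty$. Then $\varphi_t(x)\in(0,+\infty]$ is continuous in $x$ and non-decreasing in $t$, and $g(t)=\varphi_t(p(t))$.

At iteration $k$, the RP knows the first $r_k$ rows and $T_k$ columns of $\mathbf{Y}$. Let $\tilde Y_k$ be the least entry of this block. For $t=1,\dots,T_k$, the RP computes
$$
\hat p_k(t):=\frac1{r_k}\sum_{i=1}^{r_k}1_{\{Y_i(t)>\tilde Y_k\}},
\qquad g_k(t):=\varphi_t(\hat p_k(t)),
$$
and it sets $\hat p_k(t):=0$ for $t>T_k$. The estimate $\hat\sigma_k$ is the first relative minimum of $g_k$, i.e.\ the first $t$ at which $g_k$ is strictly smaller than at each neighbor $t\pm1$ in $\{1,\dots,T_k\}$. Because of ties there may be no such $t$. This case is left unspecified in \cite{PS}, and we then take the first global minimizer of $g_k$ (see Remark \ref{ties}). Either way,
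\begin{equation}\label{left}
\hat\sigma_k=1\quad\text{or}\quad g_k(\hat\sigma_k-1)>g_k(\hat\sigma_k).
\end{equation}

The parameters of the RP are positive integers $r_0$ and $T_0$, a number $\lambda\in(0,1)$, and maps $f_r,f_T$ of the positive integers into themselves with $f_r(x)>x$ and $f_T(x)>x$. The update rule is
\begin{equation}\label{rule}
(r_{k+1},T_{k+1})=
\begin{cases}
(f_r(r_k),T_k)&\text{if }\hat\sigma_k<\lambda T_k,\\
(r_k,f_T(T_k))&\text{if }\hat\sigma_k\ge\lambda T_k.
\end{cases}
\end{equation}

\section{RP convergence}

\noindent We make two assumptions:
\begin{enumerate}
\item $g$ has a unique minimizer $t_m$ and is strictly decreasing on $\{1,\dots,t_m\}$,
\item $p(1)<1$.
\end{enumerate}
These are the hypotheses of \cite{PS}, with $p(t)\to0$ left out. We compare $\hat p_k$ with the frequencies
$$
q_r(t):=\frac1r\sum_{i=1}^{r}1_{\{Y_i(t)>f_m\}},
$$
which do not involve the RP. By the strong law of large numbers, the event
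$$
\Omega_0:=\left\{\lim_{r\to\infty}q_r(t)=p(t)\ \text{ for all }t\ge1\right\}
$$
has probability one. Everything that follows is deterministic.

\begin{lemma}\label{many}
For each realization in $\Omega_0$ there is an integer $R$ such that, whenever $r_k\ge R$,
\begin{equation}\label{key}
\hat p_k=q_{r_k}\text{ on }\{1,\dots,T_k\},\qquad
\hat\sigma_k=\min(t_m,T_k).
\end{equation}
\end{lemma}

\begin{proof}
By continuity, $G_r(t):=\varphi_t(q_r(t))\to g(t)$ for each $t$. The finitely many strict inequalities
$$
q_r(1)<1,\qquad G_r(1)>\dots>G_r(t_m)<G_r(t_m+1)
$$
hold in the limit by assumption, hence for all $r$ from some $R$ on. Take $r=r_k\ge R$. The first inequality says that $f_m$ occurs in the observed block, so $\tilde Y_k=f_m$. Thus $\hat p_k=q_{r_k}$ and $g_k=G_{r_k}$ on $\{1,\dots,T_k\}$. The other inequalities then place the first relative minimum of $g_k$ at $\min(t_m,T_k)$.
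\end{proof}

\begin{thm}\label{main}
With probability one, $T_k$ is eventually equal to an integer $T_\infty>t_m/\lambda$, and
\begin{enumerate}
\item $\displaystyle\lim_{k\to\infty}\hat p_k(t)=p(t)$ for $t=1,\dots,T_\infty$,
\item $\hat\sigma_k=t_m$ for all large $k$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix a realization in $\Omega_0$ and take $R$ from Lemma \ref{many}. Choose an integer $H\ge t_m$ such that the first $R$ rows of $\mathbf{Y}$ are constant from column $H$ on. Then
$$
\hat\sigma_k\le H\qquad\text{for every }k.
$$
For $r_k\ge R$ this follows from (\ref{key}). For $r_k<R$ it follows from (\ref{left}), since $\hat p_k(t)$ is constant, and so $g_k(t)$ is non-decreasing, for $H\le t\le T_k$.

By (\ref{rule}), the integer $T_k$ can therefore increase only while $T_k\le H/\lambda$, so it is eventually equal to some $T_\infty$. From then on, the first line of (\ref{rule}) applies at every iteration. Hence $r_k\to\infty$, so (\ref{key}) holds for all large $k$. This gives point~1, together with
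$$
\min(t_m,T_\infty)=\hat\sigma_k<\lambda T_\infty
$$
for all large $k$. As $\lambda<1$, the minimum on the left is $t_m$. This gives point~2 and $T_\infty>t_m/\lambda$.
\end{proof}

Since $T_\infty\ge\lceil t_m/\lambda\rceil$, Theorem \ref{main} contains both parts of \cite[Theorem III.5]{PS}, namely
\begin{gather*}
\mathbb{P}\left(\lim_{k\to\infty}\hat p_k(t)=p(t)\text{ for }t=1,\dots,\lceil t_m/\lambda\rceil\right)=1,\\
\mathbb{P}\left(\lim_{k\to\infty}\hat\sigma_k=t_m\right)=1.
\end{gather*}
It also contains \cite[Theorem III.4]{PS}, which states that $\sup_kT_k>t_m/\lambda$ almost surely.

\begin{oss}\label{ties}
When $g_k$ has no relative minimum, the proof works for any choice of $\hat\sigma_k$ that satisfies (\ref{left}). Some restriction on this choice is necessary, also under the hypotheses of \cite{PS}. Indeed, with probability $(1-p(1))^{r_0}>0$, all the initial replications find the optimum at time $1$, and then $g_k\equiv+\infty$ as long as $r_k=r_0$. With the choice $\hat\sigma_k=T_k$, no replication would ever be added, and $\hat\sigma_k$ would diverge.
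\end{oss}

\section{A numerical example}

\noindent Theorem \ref{main} covers algorithms that can be trapped forever. As an illustration, take the pseudo-Boolean function of \cite[Section IV]{PS} on four bits,
$$
f(x)=-\left|x_1+x_2+x_3+x_4-\tfrac32\right|.
$$
The algorithm draws a uniform string at time $1$. At each later step it moves to a best string at Hamming distance one, provided that this lowers $f$. The five strings with at most one $1$ lead to the local minimum $0000$, and the others lead to the optimum $1111$ by a shortest path. Hence $p(1)=15/16$, $p(2)=11/16$ and $p(t)=5/16$ for $t\ge3$. We obtain
$$
g(1)\approx17.07,\qquad g(2)\approx8.51,\qquad g(3)\approx9.96,
$$
and $g$ is non-decreasing for $t\ge3$. Both assumptions hold with $t_m=2$. So, almost surely, $\hat\sigma_k=2$ for all large $k$, although $p(t)$ does not tend to zero.

\section{Conclusions}

We have derived the convergence theorem of \cite{PS} from the strong law of large numbers and the boundedness of the estimates $\hat\sigma_k$. The same argument shows that the length of the replications is eventually constant, and that the underlying algorithm need not converge. In particular, the ratio $\sup_kT_k/t_m$ is almost surely finite. Its expected value, which is linked to the efficiency of the RP in \cite[Remark III.6]{PS}, is not estimated here. As in \cite{PS}, the limit $t_m$ minimizes the bound (\ref{bound}), and not necessarily $\mathbb{E}[T_R]$ itself.

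\end{document}
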